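\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Sharp Rates for the Advantage of Simultaneous Predictive Classifiers under Partition Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest advantage that the simultaneous Bayes classifier can have over the marginal one, among all partition exchangeable priors. For $k$ classes, $m$ training items and $2\le n\le m$ test items, the advantage in error rate is, up to a factor $m^{o(1)}$,
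\[
\frac nm+m^{-1/(k+1)}\min\bigl\{1,\;n\,m^{-(k+4)/(2k+4)}\bigr\}.
\]
We also find the largest Kullback--Leibler divergence between the two classifiers. Its critical test size is $m^{1/2}$ for at most four classes, and drops to $m^{(k+8)/(4k+8)}$ for five or more. The proof identifies how fast a Bayes risk can fall when species carry no names. In particular, for a single population, the number of further items needed to make a partition of size $m$ appreciably more informative about its paintbox is $m^{5/6+o(1)}$, with no restriction on the number of species.

\textbf{Key words}: Supervised classification; Partition exchangeability; Predictive classifier; Learning curve; Le Cam deficiency
\end{abstract}

\section{Background}

A marginal classifier labels each test item using that item and the training data. A simultaneous classifier also uses the other test items. It is more expensive, so one wants to know how much can be lost by doing without it. On a fixed finite alphabet the two agree in the limit of infinite training data \cite{CCKS}. Corander, Cui and Koski \cite{CCK} found that they can stay apart under Kingman's partition exchangeability \cite{Kingman}, where new species may always appear. Amiryousefi \cite{Amir}, whose paper is our starting point, argued that the ratio of the two Ewens predictive probabilities does tend to one, and suggested that a growing test set leads to the same conclusion. Simulations in \cite{AKT} show a substantial advantage for the simultaneous classifier when the training set is small or the classes are many. These studies concern particular priors and give no rates.

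Here we ask what follows from partition exchangeability alone. We allow every prior, with any dependence between the classes, and compare the classifiers by their error rates and by their posterior distributions over labelings. Theorem \ref{main} gives matching upper and lower bounds for both. The advantage has two sources. Test items may share a species, which is worth $n/m$. They may also complete the identification of a global feature of the paintbox. The second effect can exceed the first in error rate from three classes on, and it sets the critical test size from five classes on.

The proof belongs to the study of the information in additional observations, begun by Le Cam \cite{LeCam} and continued in \cite{Mammen} and, as sample amplification, in \cite{AGSV,AGHSV}. On an alphabet of $K$ named letters, a sample of size $m$ can be extended by about $m/\sqrt K$ items \cite{AGSV}. This gives nothing for unrestricted alphabets. We borrow from that work the idea of adding an artificial item drawn from an estimate based on another part of the data. Our estimate is a smoothed version of those of Good \cite{Good} and Robbins \cite{Robbins}. The new step is an exchange of species, in the spirit of Stein's exchangeable pairs, which removes the dependence on $K$. It replaces $K$ by $m^{k/(k+2)}$, a quantity familiar for $k=1$ from pattern compression \cite{ADO}. We also need to compare symmetric rules with a separable oracle. Such comparisons are known in compound decision theory \cite{GR}, and \cite{HNSW} obtains a sharp one for a single population under Poisson sampling. We prove the version needed here. The lower bounds use the known fact that estimation error falls abruptly when the prior is a random code \cite{MGS}. Codes in a hypercube of perturbed distributions also appear, for a different problem, in \cite{FKMT}.

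The next section defines the classifiers. The last section proves the lemmas and then the theorems.

\section{Predictive classifiers and their risks}

Each item has a species and a label in $\{1,\dots,k\}$, with $k$ fixed. Species have no observable names: we only see which items share one.

\begin{definition}[Marked paintbox]
A marked paintbox $p$ is an array of numbers $p_{xc}\ge0$, $x\ge0$, $1\le c\le k$, with sum one. It generates independent items. For $x\geq1$, an item has species $x$ and label $c$ with probability $p_{xc}$. With probability $p_{0c}$ it has label $c$ and a species shared with no other item. A prior is any probability distribution on marked paintboxes.
\end{definition}

By de Finetti's theorem, the ties and labels of every infinite exchangeable sequence in $[0,1]\times\{1,\dots,k\}$ arise in this way. Dirichlet and Pitman--Yor priors, independent or hierarchical across the classes, are examples. We call $(p_{0c})_c$ the continuous part, and write $|\cdot|$ for the $\ell_1$ norm.

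\subsection{Simultaneous and marginal classifiers}

Draw $p$ from the prior, and then draw $m$ training items and $n$ test items. Let $Y_1,\dots,Y_n$ be the test labels. Let $\mathcal F$ consist of the training labels and the partition of all $m+n$ items into species. Let $\mathcal F_i$ be the same information with all test items but the $i$th deleted. The simultaneous and marginal classifiers are the distributions
\[
\mathcal S(s)=\Pp(Y_1=s_1,\dots,Y_n=s_n\mid\mathcal F),\qquad
\mathcal M(s)=\prod_{i=1}^n\Pp(Y_i=s_i\mid\mathcal F_i).
\]
An action $a$ for one item has a loss vector $\ell(a)\in\mathbb R^k$. For the error rate, $a$ is a label and $\ell_c(a)=1\{a\ne c\}$. For the logarithmic loss, $a$ is a probability vector and $\ell_c(a)=-\log a_c$. Let $R_{m,n}$ be the least expected loss on a test item among actions based on $\mathcal F$. This is the risk of the simultaneous classifier, and $R_m=R_{m,1}$ is the risk of the marginal one. We study
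\[
\Gamma(m,n)=R_m-R_{m,n},\qquad \mathcal K(m,n)=\E\,\mathrm{KL}(\mathcal S\,\|\,\mathcal M),
\]
and indicate the loss by $\err$ or $\log$ when necessary.

Revealing the other test labels can only reduce the risk. Moreover $\mathcal K=nR^{\log}_m-\mathsf H(Y_1,\dots,Y_n\mid\mathcal F)$, where $\mathsf H$ is conditional entropy. By the chain rule, this entropy lies between $nR^{\log}_{m+n-1}$ and $nR^{\log}_{m,n}$. Hence
\begin{equation}\label{sandwich}
0\le\Gamma(m,n)\le R_m-R_{m+n-1},\qquad
n\Gamma_{\log}(m,n)\le\mathcal K(m,n)\le n\bigl(R^{\log}_m-R^{\log}_{m+n-1}\bigr).
\end{equation}

We also consider general decisions about the paintbox, with finitely many actions and a loss in $[0,1]$ that depends on the action and on $p$. Let $\mathfrak d(m,n)$ be the supremum, over priors and such problems, of the decrease in Bayes risk when the labeled partition of $m+n$ items is observed instead of that of $m$ items. This is Le Cam's deficiency between the two experiments. It is meaningful for $k=1$ too.

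The rates will be expressed through
\[
D=m^{k/(k+2)},\qquad n_*=\frac m{\sqrt D}=m^{(k+4)/(2k+4)},\qquad
\eta_{\err}=m^{-1/(k+1)},\qquad \eta_{\log}=m^{-2/(k+2)}.
\]
For $k\ge2$ both values of $\eta$ are at least $m^{-1/2}$.

\subsection{Classifiers under regular paintboxes}\label{reg}

Call $p$ \emph{regular} at size $m$ if it has no continuous part, has $K\le m^7$ species, and has all $p_{xc}\ge m^{-13}$. Call a prior regular if it is carried by such paintboxes with a common $K$ and is invariant under permutations of the species.

For upper bounds it suffices to consider regular priors. Given any $p$, regroup its continuous part and its species of mass below $m^{-6}$ into species of mass at most $2m^{-6}$, so that at most $m^6+2$ species remain in all. Add null species to reach $K=2m^6$, mix in the uniform array with weight $m^{-5}$, and permute the species at random. For large $m$ the result is regular at all sizes from $m$ to $2m$. The law of the labeled partition of $2m+1$ items changes by $O(m^{-4})$ in total variation, so the Bayes risks change by $O(m^{-2})$. For the logarithmic loss, we use here that replacing $a_c$ by $(1-m^{-3})a_c+m^{-3}/k$ costs $O(m^{-3})$ and bounds the loss by $O(\log m)$.

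Let $N=(N_x)_{x\le K}$ be the table of training counts, with $N_x\in\mathbb N_0^k$. Write $N^{xy}$ for the table with rows $x$ and $y$ exchanged, and $N\pm e_{xc}$ for the table with one item added or removed. A rule is \emph{symmetric} if its action for species $x$ depends only on $N_x$ and the multiset of rows. Even if the names of species are revealed, the Bayes action minimizes $\langle\E[p_x\mid N],\ell(a)\rangle$ and so is symmetric. We may therefore treat the whole table as observed.

A symmetric rule with loss vectors $f_x(N)$ has conditional risk $G(N)=\sum_x\langle p_x,f_x(N)\rangle$, and
\begin{equation}\label{almost}
G(N^{xy})-G(N)=\langle p_x-p_y,\;f_y(N)-f_x(N)\rangle .
\end{equation}
We only consider rules with losses $O(\log m)$. The Bayes rules of regular priors have this property.

\section{Asymptotic advantage}

Fix a small $\varepsilon>0$ and put $T=m^\varepsilon$, $L=\log m$. We write $X\prec Y$ if $|X|\le T^CY$ for all large $m$, where $C$ depends on $k$ only. Constants in $O$, $\asymp$ and $\gtrsim$ may also depend on $\varepsilon$. All bounds are uniform in the paintbox. A quantity is \emph{negligible} if it is $O(m^{-A})$ for every $A$. Bounds on random quantities are asserted outside an event of negligible probability. The quantities to which we apply them are bounded by a power of $m$, so such events may be dropped from expectations.

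We use Bernstein's inequality in the following form. If the $\xi_y$ are independent and $|\xi_y|\le b$, then, outside an event of negligible probability,
\begin{equation}\label{bern}
\Bigl|\sum_y(\xi_y-\E\xi_y)\Bigr|\le L\Bigl(\sum_y\E\xi_y^2\Bigr)^{1/2}+L^2b .
\end{equation}

\subsection{Smoothed frequencies of a paintbox}

Fix a regular $p$. Put $\lambda_x=mp_x$, and let $\pi_x$ be the law of independent Poisson variables with means $\lambda_{x1},\dots,\lambda_{xk}$. In the \emph{Poisson table}, the rows are independent with laws $\pi_x$. The tables of $m$ and of $m+1$ items are obtained by conditioning it on events of probability $\asymp m^{-1/2}$. Hence events that are negligible for the Poisson table are negligible for these two tables, whose expectations we denote by $\E_m$ and $\E_{m+1}$.

Let $\dist(\lambda,v)=\max_c|\sqrt{\lambda_c}-\sqrt{v_c}|$. The Chernoff bound gives $\pi_x\{v:\dist(\lambda_x,v)>t\}\le2ke^{-t^2}$. Thus we may assume that $\dist(\lambda_x,N_x)\le L$ for all $x$, and we truncate to this event when applying \eqref{bern}. Only count vectors with $|v|\le2m$ will matter. Put
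\[
\sigma_c(v)=\sqrt{v_c+1},\qquad \sigma_*=\max_c\sigma_c .
\]
We say that $x$ is \emph{near} $v$ if $\dist(\lambda_x,v)\le2L$. In that case $\lambda_{xc}-v_c=O(L^2\sigma_c)$. Define
\[
\mu=\sum_x\pi_x,\qquad \tau=\frac{T^{2k+2}}{\sigma_1\cdots\sigma_k},\qquad
\bar\mu=\mu+\tau,\qquad \rho=\sqrt{\tau/\bar\mu}.
\]
Then $\tau\ge m^{-k}$ and $m^{-k-8}\le\rho^2\le1$. When a class $c$ is fixed, write $\sigma=\sigma_c$ and $\phi^+(v)=\phi(v+e_c)$. Note that $\tau^+\le\tau\le2\tau^+$ and $\lambda_{xc}\pi_x=\sigma^2\pi_x^+$. The oracle rate
\[
\lambda^\circ_c=\sigma^2\bar\mu^+/\bar\mu
\]
is therefore a weighted average of the $\lambda_{xc}$, with weights $\pi_x$, and of $\sigma^2\tau^+/\tau=v_c+O(1)$, with weight $\tau$. Species that are not near $v$ have negligible weight, so
\begin{equation}\label{oracle}
\lambda_c^\circ(v)-v_c\prec\sigma,\qquad \bar\mu^+\prec\bar\mu,\qquad\rho\prec\rho^+ .
\end{equation}
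We have $\mu\rho^2\le\min(\mu,\tau)$ and $\sum_v|v|\mu(v)\le m$. Using $\tau$ for $|v|\le m/D$ and $\mu$ beyond gives
\begin{equation}\label{dim}
\sum_v\mu\rho^2\prec (m/D)^{k/2}+D=2D .
\end{equation}
Finally put $\Lambda_{xc}=\lambda_{xc}+\lambda_c^\circ(N_x)$ and $\omega_{xc}=\rho(N_x+e_c)/\sigma_c(N_x)$. The definitions give
\begin{equation}\label{mean}
\sum_x\pi_x(v)\bigl(\lambda_{xc}+\lambda^\circ_c(v)\bigr)\le\sigma^2(2\mu^++\mu\rho^2).
\end{equation}
Summing this over $v$, and using \eqref{dim} and \eqref{bern}, we obtain
\begin{equation}\label{sums}
\sum_{x,c}\Lambda_{xc}\prec m,\qquad \sum_{x,c}\Lambda_{xc}\omega_{xc}^2\prec D .
\end{equation}

We now estimate $\mu$. Let $r=\lceil100k/\varepsilon\rceil$. Fix a smooth function $\varphi$ supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,r$. Call a count $t$ \emph{large} if $t>T^4$ and \emph{small} otherwise. Put $h(t)=\sqrt t/T$ and
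\[
\kappa(v,v')=\prod_{c:\,v_c\text{ small}}1\{v'_c=v_c\}
\prod_{c:\,v_c\text{ large}}\frac1{h(v_c)}\varphi\Bigl(\frac{v_c'-v_c}{h(v_c)}\Bigr),
\]
\[
\chi_y(v)=1\{y\text{ near }v\}\,\kappa(v,N_y)\frac{\pi_y(v)}{\pi_y(N_y)} .
\]
Give each species an independent uniform color in $\mathbb Z/g\mathbb Z$, where $g=r+2$, and write $y\in i$ if $y$ has color $i$. Expectations include the colors. For a fixed class $c$, define the following functions of $v$:
\[
F_i=g\sum_{y\in i}\kappa(\cdot,N_y),\qquad A_i=g\sum_{y\in i}\chi_y,\qquad B_i=g\sum_{y\in i}\lambda_{yc}\chi_y,
\]
\[
\bar F_i=\max(F_i+\tau,\tau/2),\qquad \zeta_i=\frac{\bar F_i}{\bar\mu},\qquad
w=\frac1{\sigma^2\bar\mu^+},\qquad q_i=1-wB_i .
\]
Let $\nabla_{c'}$ be the forward difference in coordinate $c'$. We write $\phi=O^*(b)$ if $\phi\prec b$ and $\nabla_{c'}\phi\prec b/\sigma_{c'}$ whenever $v_{c'}$ is large. For the bounds $b$ used below, which change by a bounded factor under such a step, these estimates may be multiplied.

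\begin{lemma}[Smoothed frequencies]\label{smooth}
The following hold for all $v$, $c$ and $i$.

(a) $\zeta_i=1+o(\rho)$, $A_i/\bar\mu=1+O(\rho)$, $|q_i|\le2\rho^+$ and $w\sum_y\lambda_{yc}|\chi_y|\prec1$.

(b) Let $v_c$ be large. Then $\rho^+\asymp\rho$, the functions $A_i/\bar\mu$ and $(\lambda_c^\circ-v_c)/\sigma$ are $O^*(1)$, and
\[
\zeta_i-1,\qquad q_i,\qquad\sigma\nabla_c\zeta_i,\qquad \sigma w(B_i-\lambda^\circ_cA_i)
\]
are $O^*(\rho)$.

(c) Remove an item of species $z$ and class $c'$. At $v$, this changes $\zeta_i$ and $A_i/\bar\mu$ by $\prec\rho^2/\sigma_{c'}$, and $q_i$ by $\prec(\rho^+)^2/\sigma_{c'}$. If $v_c$ is large, it changes the last two functions in (b) by $\prec\rho^2/\sigma_{c'}$. There is no change unless $z$ is near $v$.
\end{lemma}

\begin{proof}
Let $Q$ be the box of vectors that agree with $v$ in its small coordinates and are within $2h(v_{c'})$ of it in each large coordinate $c'$. Then $1/\#Q=O(\tau/T^2)$. Species with $\dist(\lambda_y,v)>3L/2$ reach $Q$ or its neighbors with negligible probability, and may be discarded. The others are near $v$ and near all vectors within two steps of $v$.

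For such a species $y$ and a large count $t=v_{c'}$, Stirling's formula shows that the logarithm of
\[
s\longmapsto\lambda_{yc'}^{\,s}\;t!/(t+s)!
\]
is $O(1)$ on the complex disc $|s|\le\sqrt t/L$. By Cauchy's estimates, this function and its reciprocal have $j$th derivatives $O((L/\sqrt t)^j)$ on the disc of half that radius. This has three consequences.

First, $\pi_y(v')\asymp\pi_y(v)$ on $Q$. In particular $\rho^+\asymp\rho$ if $v_c$ is large.

Second, $\kappa(v,v')$ and $\kappa(v,v')\pi_y(v)/\pi_y(v')$ are $O(1/\#Q)$. If $v_{c'}$ is large, a difference in coordinate $c'$ of either argument multiplies this bound by a factor $\prec1/\sigma_{c'}$, and two such differences give two such factors. Differences of $\bar\mu$ and $\tau$ gain the same factors.

Third, Riemann sums of $s^j\varphi(s)$ with mesh $1/h$ have error $O(h^{-A})$ for every $A$, by Poisson summation. Taylor's formula therefore gives
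\[
\sum_{v'}\kappa(v,v')\pi_y(v')=\pi_y(v)\bigl(1+O((L/T)^r)\bigr).
\]
So the Poisson means of $F_i,A_i,B_i$ are $\mu,\mu,\sigma^2\mu^+$ up to $O(m^{-80k})$. Since $\tau\ge m^{-k}$, this bias can be ignored, also in differences.

By \eqref{bern}, the deviations of $F_i$ and $A_i$ from their means are
\[
O\bigl(L\sqrt{\mu/\#Q}+L^2/\#Q\bigr)=o(\rho\bar\mu).
\]
The summands of $B_i/\sigma^2$ carry the extra factor $\lambda_{yc}/\sigma^2=O(L^2)$, and $\sum_y\lambda_{yc}\pi_y/\sigma^2=\mu^+$. Its deviation is thus $o(\rho^+\bar\mu^+)$, and $q_i=(\rho^+)^2+o(\rho^+)$. The same calculation with absolute values completes (a).

For (b), the identity $\lambda_c^\circ-v_c=1+\sigma^2\nabla_c\bar\mu/\bar\mu$ gives the claim on $\lambda^\circ_c$. Apply \eqref{bern} to the first differences of $F_i,A_i,B_i$ and the second differences of $F_i$. Each difference gains its factor $1/\sigma_{c'}$, and the product rule gives the claims on $A_i$, $\zeta_i$ and $q_i$. The sum $B_i-\lambda_c^\circ A_i$ has the summands of $A_i$ multiplied by $\lambda_{yc}-\lambda_c^\circ=O^*(\sigma)$, so its deviation is $O^*(\sigma\rho\bar\mu)$. Its mean is
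\[
\sigma^2\mu^+-\lambda_c^\circ\mu=\tau(\lambda_c^\circ-\sigma^2)-\sigma^2\nabla_c\tau=O^*(\sigma\tau),
\]
and $\tau\le\rho\bar\mu$. This proves (b).

In (c) only the summand of $z$ changes. By the second consequence, $F_i$, $A_i$ and $B_i/\sigma^2$ change by $\prec\tau/\sigma_{c'}$. If $v_c$ is large, so do $\sigma\nabla_cF_i$ and $(B_i-\lambda^\circ_cA_i)/\sigma$. When $v_{c'}$ is small, no cancellation is needed for this, because $\sigma_{c'}\prec1$. The maximum defining $\bar F_i$ stays inactive, since $F_i$ changes by $O(\tau/T^2)$. Division by $\bar\mu$ or $\bar\mu^+$ gives (c).
\end{proof}

\subsection{Exchange of species}

For color $i$ and class $c$, define the estimated rate
\[
\hat\lambda_i=\sigma^2\bar F_{i-1}^+/\bar F_{i-1}=\lambda_c^\circ\,\zeta_{i-1}^+/\zeta_{i-1},
\]
except that it is \emph{switched off}, that is set to zero, when $v_c$ is small and $\bar F_{i-1}^+<T^2\tau^+$. For $x\in i$ put $\hat\lambda_{xc}=\hat\lambda_i(N_x)$. These rates are nonnegative and are computed without knowing $p$.

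An individual error $\lambda_{xc}-\hat\lambda_{xc}$ is not small. We show, however, that a nearly symmetric function cannot distinguish these errors from much smaller ones. Put $\Psi_i=w(B_i-\hat\lambda_iA_i)$, and for $y\in j$ define
\begin{equation}\label{u}
u_{yc}=(\lambda_{yc}-\hat\lambda_j)\prod_{l=1}^rq_{j+l}
+\lambda_{yc}\sum_{l=1}^r\Psi_{j-l}\prod_{l'=1}^{l-1}q_{j-l'} .
\end{equation}
All functions are evaluated at $N_y$, and $u_{yc}=0$ if $|N_y|>2m$. Since there are $r+2$ colors, $u_{yc}$ depends on the table only through $N_y$ and the rows whose color is not $j$.

\begin{lemma}[Exchange of species]\label{exchange}
We have
\begin{equation}\label{size}
u_{xc}\prec\lambda_{xc}\omega_{xc},\qquad \hat\lambda_{xc}-\lambda_c^\circ(N_x)\prec\lambda_c^\circ(N_x)\,\omega_{xc}.
\end{equation}
If the functions $H_{xc}(N)$ are bounded by $m$ and satisfy $|H_{xc}(N)-H_{yc}(N^{xy})|\le\gamma|\lambda_x-\lambda_y|$, then
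\begin{equation}\label{swap}
\E_m\sum_{x,c}(\lambda_{xc}-\hat\lambda_{xc}-u_{xc})H_{xc}\prec\gamma m+1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $c$, and regard \eqref{u} as a function of a vector $v$ with $y$ near $v$. If $v_c$ is large, then
\[
\frac{\hat\lambda_i-\lambda^\circ_c}\sigma=\frac{\lambda^\circ_c}{\sigma^2}\,\frac{\sigma\nabla_c\zeta_{i-1}}{\zeta_{i-1}},\qquad
\sigma\Psi_i=\sigma w(B_i-\lambda_c^\circ A_i)-\frac{A_i}{\bar\mu}\,\frac{\sigma\nabla_c\zeta_{i-1}}{\zeta_{i-1}} .
\]
Both are $O^*(\rho)$ by Lemma \ref{smooth}(b). As $\lambda_{yc}\asymp\sigma^2$ and $\lambda_{yc}-\lambda^\circ_c=O^*(\sigma)$, we get
\begin{equation}\label{ularge}
u_{yc}=O^*(\sigma\rho)\qquad(v_c\text{ large}),
\end{equation}
and \eqref{size} follows in this case.

Let $v_c$ be small. If $\hat\lambda_i$ is switched off, then $\rho^+\ge1/(2T)$, so $\Psi_i=1-q_i\prec\rho^+$. Otherwise
\[
\Psi_i=1-q_i-\frac{\zeta_{i-1}^+}{\zeta_{i-1}}\frac{A_i}{\bar\mu}\prec\rho^+
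\]
by Lemma \ref{smooth}(a) and \eqref{oracle}. In both cases $\hat\lambda_i-\lambda_c^\circ\prec\lambda_c^\circ\rho^+$. If $\hat\lambda_j\neq0$, then $\rho^+\le2/T$, and so
\begin{equation}\label{residual}
\Bigl|\hat\lambda_j\prod_{l=1}^rq_{j+l}\Bigr|\le T^C(4/T)^r\le m^{-90k}\le\lambda_{yc}(\rho^+)^2 .
\end{equation}
Since $\sigma\prec1$, this completes \eqref{size}.

To prove \eqref{swap}, use the telescoping identity
\[
1=\prod_{l=1}^rq_{i+l}+\sum_{l=1}^rP_{il}B_{i+l},\qquad P_{il}=w\prod_{l'=1}^{l-1}q_{i+l'} .
\]
For $x\in i$, multiply it by $\lambda_{xc}-\hat\lambda_{xc}$. The first product gives the first term of $u_{xc}$. Outside a negligible event, the rest is the sum over $1\le l\le r$ and $y\in i+l$ of
\[
t_{xy}(N)=g\,1\{x\text{ near }N_x\}\,\bigl(\lambda_{xc}-\hat\lambda_i(N_x)\bigr)\,P_{il}(N_x)\,\lambda_{yc}\,\chi_y(N_x).
\]
The functions $\hat\lambda_i$ and $P_{il}$ use neither color $i$ nor color $i+l$, so exchanging rows $x$ and $y$ does not change them. For the table of $m$ items,
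\[
\frac{\Pp(N^{xy})}{\Pp(N)}=\frac{\pi_x(N_y)\pi_y(N_x)}{\pi_x(N_x)\pi_y(N_y)} .
\]
The substitution $N\mapsto N^{xy}$ therefore gives, conditionally on the colors,
\[
\E_m\bigl[t_{xy}(N)H_{yc}(N^{xy})\bigr]
=\E_m\bigl[g\,1\{y\text{ near }N_y\}\lambda_{yc}P_{il}(N_y)\bigl(\lambda_{xc}-\hat\lambda_i(N_y)\bigr)\chi_x(N_y)H_{yc}(N)\bigr].
\]
Summing the right side over $x\in i$ and over $l$, with $j=i+l$ fixed, produces the second term of $u_{yc}$ times $H_{yc}$, up to a negligible error.

It remains to bound the cost of replacing $H_{xc}(N)$ by $H_{yc}(N^{xy})$. If $t_{xy}\ne0$, both species are near $N_x$, so $|\lambda_x-\lambda_y|\prec\sigma_*(N_x)$. By Lemma \ref{smooth}(a), $\sum_y|t_{xy}|\prec|\lambda_{xc}-\hat\lambda_{xc}|$. The product $\sigma_*(N_x)|\lambda_{xc}-\hat\lambda_{xc}|$ is $\prec|N_x|$ if $N_x\ne0$, and is $\prec\Lambda_{xc}$ if $N_x=0$. By \eqref{sums}, the total cost is $\prec\gamma m$.
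\end{proof}

Put $\bar u=\sum_{x,c}u_{xc}$. By \eqref{sums}, \eqref{size} and the Cauchy--Schwarz inequality, $\bar u\prec\sqrt{mD}$. For small $\varepsilon$ this gives
\begin{equation}\label{ubar}
|\bar u|\le m/2 .
\end{equation}

\begin{lemma}[Cost of an artificial item]\label{score}
Let $\Phi$ be a function on tables of $m+1$ items, bounded by $m$. Then
\[
\E_m\sum_{x,c}(u_{xc}-p_{xc}\bar u)\,\Phi(N+e_{xc})\prec\sqrt D\;\E_{m+1}|\Phi|+1 .
\]
\end{lemma}

\begin{proof}
By the ratio of multinomial probabilities, the left side is $\E_{m+1}[\Phi Z]$, where
\[
Z=\sum_{x,c}\frac{N_{xc}}{m+1}\Bigl(\frac{u_{xc}(N-e_{xc})}{p_{xc}}-\bar u(N-e_{xc})\Bigr)
=\frac{mZ_1+Z_2-\bar u}{m+1},
\]
\[
Z_1=\sum_{x,c}\Bigl(\frac{N_{xc}}{\lambda_{xc}}u_{xc}(N-e_{xc})-u_{xc}(N)\Bigr),\qquad
Z_2=\sum_{z,c'}N_{zc'}\bigl(\bar u(N)-\bar u(N-e_{zc'})\bigr).
\]
It suffices to show that $Z_1\prec\sqrt D$ and $Z_2\prec m$.

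For $Z_1$, work with the Poisson table. Condition on the colors and on the rows whose color is not $j$. The terms of different species $x\in j$ are then independent. They are centered, because $\E[X\phi(X-1)]=\lambda\E\phi(X)$ for a Poisson variable $X$ of mean $\lambda$. If $N_{xc}>T^4+1$, then $N_{xc}/\lambda_{xc}-1\prec1/\sigma_c$, and \eqref{ularge} bounds the $(x,c)$ term by $\prec\rho(N_x)$. Otherwise $\lambda_{xc}\prec1$, and the bounds in the proof of \eqref{size} show that it is $\prec\rho(N_x)+\lambda_{xc}\omega_{xc}$. So each term is $\prec1$, and its square is $\prec\rho(N_x)^2+\lambda_{xc}\omega_{xc}^2$. By \eqref{dim}, the second moments sum to $\prec D$. Applying \eqref{bern} to each color gives $Z_1\prec\sqrt D$.

For $Z_2$, remove an item $(z,c')$ and put $b=\sigma_*(N_z)/\sigma_{c'}(N_z)\ge1$. The term $u_{zc}$ changes by $\prec b$. This follows from \eqref{ularge} if coordinates $c$ and $c'$ of $N_z-e_{c'}$ are both large, and from $u_{zc}\prec\sigma_c$ otherwise.

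For $y\ne z$, the term $u_{yc}$ changes only if $\dist(\lambda_z,N_y)\le3L$. If $N_{yc}$ is large, the formulas preceding \eqref{ularge} and Lemma \ref{smooth}(c) bound the change by $\prec\sigma_c\rho^2/\sigma_{c'}$. If $N_{yc}$ is small and no rate is switched on or off, Lemma \ref{smooth}(c) and \eqref{residual} bound it by $\prec\lambda_{yc}(\rho^+)^2$. If a rate is switched, then $\rho^+\ge1/(2T)$ and the last bound holds trivially. In every case the change is $\prec b\,\lambda_{yc}\omega_{yc}^2$. The sum
\[
\sum_y\lambda_{yc}\omega_{yc}^2\,1\{\dist(\lambda_z,N_y)\le3L\}
\]
has terms $\prec1$ and Poisson mean at most $\sum_{\dist(\lambda_z,v)\le3L}\tau(v)\prec1$. By \eqref{bern} it is $\prec1$. Hence $\bar u$ changes by $\prec b$. Finally $N_{zc'}b\le2|N_z|$, so $Z_2\prec m$.
\end{proof}

\subsection{Learning curves under partition exchangeability}

To use Lemma \ref{score}, we show that the conditional risk of the Bayes rule stays close to a number depending only on $p$. Let $f^\circ(v)$ be the loss vector of an action minimizing $\langle\lambda^\circ(v),\ell(a)\rangle$, and use a fixed action for $|v|>2m$. Put $G^\circ=\sum_x\langle p_x,f^\circ(N_x)\rangle$, and let $R^\circ_m(p)$ be its Poisson mean.

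\begin{lemma}[Concentration of the risk]\label{risk}
Let $k\ge2$ and let $p$ be regular. For either loss, with $C$ depending only on $k$:

(a) every symmetric rule, even one depending on $p$, satisfies
\[
\E_m|G-R_m^\circ|\le3(\E_mG-R_m^\circ)+T^C\eta;
\]

(b) there is a symmetric rule, not depending on $p$, with $\E_mG\le R^\circ_m+T^C\eta$;

(c) $R_m^\circ-R_{m+n}^\circ\le T^C(\eta+n/m)$ for $0\le n\le m$.
\end{lemma}

\begin{proof}
We first treat the oracle rules. Put $s=n/m$. Let $f'$ be the oracle loss vector for size $m+n$, and let $G'$ be the conditional risk of this rule. Put
\[
\xi_x(v)=\langle\lambda_x,f'(v)\rangle-\min_a\langle\lambda_x,\ell(a)\rangle .
\]
By \eqref{oracle}, $f'(v)$ is optimal for a vector within $T^C\sigma_*$ of $v$. Hence $\xi_x(v)\prec\min\{|\lambda_x|,\,\sigma_*(v)+|\lambda_x-v|\}$. If $v$ is at distance at most $L$ from $\lambda_x$ or from $(1+s)\lambda_x$, this is $\prec|\lambda_x|^{1/2}+s|\lambda_x|$. By \eqref{bern}, $G'$ differs from its Poisson mean by $\prec m^{-1/2}+s$. The Poisson laws with means $\lambda_x$ and $(1+s)\lambda_x$ are within $\min\{1,s|\lambda_x|^{1/2}\}$ in total variation, so the two means of $\xi_x$ differ by $\prec s|\lambda_x|$, up to a negligible error. For the table of $m$ items we conclude that
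\begin{equation}\label{Gprime}
G'-R^\circ_{m+n}\prec m^{-1/2}+n/m,\qquad\text{and in particular}\qquad G^\circ-R_m^\circ\prec\eta .
\end{equation}

For a symmetric rule, put $d_x=f_x(N)-f^\circ(N_x)$ and
\[
W=\sum_x\langle\lambda^\circ(N_x),d_x\rangle,\qquad
U=\sum_x\langle\lambda_x-\lambda^\circ(N_x),d_x\rangle,\qquad
V=\sum_{x,c}\Lambda_{xc}\omega_{xc}|d_{xc}| .
\]
Then $m(G-G^\circ)=W+U$, and every term of $W$ is nonnegative. We claim that for each $C$ there is $C'=C'(C,k)$ with
\begin{equation}\label{claim}
T^C\,\E_mV\le\tfrac12\E_mW+T^{C'}m\eta .
\end{equation}

For the logarithmic loss, $\sum_c\lambda_c^\circ(e^{-d_{xc}}-1)=0$ and $e^{-d}-1+d\ge d^2/(2+|d|)$. Thus $\sum\lambda^\circ_c(N_x)d_{xc}^2\prec W$. Lemma \ref{exchange} with $H_{xc}=d_{xc}^2$ and $\gamma=0$ then gives
\[
\E_m\sum_{x,c}\Lambda_{xc}d_{xc}^2\prec\E_mW+\E_mV+1 .
\]
By \eqref{sums} and Cauchy--Schwarz, $(\E_mV)^2\prec D(\E_mW+\E_mV+1)$. Since $D=m\eta_{\log}$, this proves \eqref{claim}.

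For the error rate, call $v$ ambiguous if its two largest coordinates differ by at most $T^{C_1}\sigma_*(v)$. We have $\Lambda_{xc}\omega_{xc}\prec\sigma_*(N_x)$. By \eqref{oracle} we can choose $C_1$ so that, when $N_x$ is not ambiguous, the term of $x$ in $W$ is at least twice its term in $T^CV$. By \eqref{mean}, the sum of $\Lambda_{xc}\omega_{xc}$ over ambiguous rows has Poisson mean $\prec1+\sum\sigma_*\mu\rho$. The last sum is over the $v\ne0$ that are within one step of an ambiguous vector. Among those with $t\le|v|<2t$, we have $\sum\mu\le m/t$ and $\sum\tau\prec t^{(k-1)/2}$. Since $\mu\rho\le\min(\mu,\sqrt{\mu\tau})$, they contribute
\[
\prec\min\{mt^{-1/2},\;m^{1/2}t^{(k-1)/4}\}\le m^{k/(k+1)}=m\eta_{\err}.
\]
There are $O(L)$ dyadic values of $t$, and each row contributes $\prec\sqrt m$. Now \eqref{bern} gives \eqref{claim}.

To bound $U$, let $\psi(t)=\max(-1,\min(1,t))$ and take $H_{xc}=d_{xc}\psi(U/\sqrt m)$. As in \eqref{almost}, exchanging two rows changes $U$ by $O(L|\lambda_x-\lambda_y|)$. So Lemma \ref{exchange} applies with $\gamma=O(L^2/\sqrt m)$, and yields $\E_m[U\psi(U/\sqrt m)]\prec\E_mV+\sqrt m$. Since $|U|\le U\psi(U/\sqrt m)+\sqrt m$, we obtain from \eqref{claim}
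\begin{equation}\label{Ubound}
\E_m|U|\le\tfrac12\E_mW+T^{C}m\eta .
\end{equation}
After enlarging $C$, this gives $\E_m|W+U|\le3\E_m(W+U)+T^Cm\eta$. With \eqref{Gprime}, it proves (a). Applying (a) to $G'$ and using \eqref{Gprime} proves (c).

For (b), let $\bar F=\max\{\sum_y\kappa(\cdot,N_y)+\tau,\;\tau/2\}$, and take the action that is optimal for $\tilde\lambda_c=\sigma_c^2\bar F^+/\bar F$ at $N_x$. This rule is symmetric. The sum in $\bar F$ is the average of the $F_i$, so Lemma \ref{smooth} gives $\tilde\lambda_c-\lambda^\circ_c\prec\Lambda_{xc}\omega_{xc}$, as in \eqref{size}. Since $\langle\tilde\lambda,d_x\rangle\le0$, we have $W\prec V$. Then \eqref{claim} gives $\E_mW\prec m\eta$, and \eqref{Ubound} and \eqref{Gprime} finish the proof.
\end{proof}

\begin{lemma}[Slope of the learning curve]\label{upper}
Let $1\le n\le m$. For $k\ge2$, every prior and either loss,
\[
R_m-R_{m+n}\prec n/m+\eta\min\{1,n/n_*\}.
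\]
For $k\ge1$ we have $\mathfrak d(m,n)\prec\min\{1,n/n_*\}$.
\end{lemma}

\begin{proof}
By Section \ref{reg} we may take the prior regular. Expectations now include $p$. Let $G_m$ and $G_{m+1}$ be the conditional risks of the Bayes rules for the two sizes. For a table $N$ of $m$ items, put
\[
\bar G(N)=\sum_{x,c}p_{xc}G_{m+1}(N+e_{xc}),\qquad \Delta(N)=\E[G_m(N)-\bar G(N)\mid N].
\]
The function $\Delta$ is invariant under permutations of the rows. It is nonnegative, because the extra item may be ignored, and $\E\Delta=R_m-R_{m+1}$. Define
\[
H_{xc}=G_{m+1}(N+e_{xc})-\bar G(N)-\Delta(N).
\]
One possible rule at $N$ is to add the item $(x,c)$ artificially and then act as the Bayes rule for size $m+1$ would. This cannot beat the Bayes rule at $N$, so $\E[H_{xc}\mid N]\ge0$. The rates $\hat\lambda_{xc}\ge0$ depend only on $N$ and the independent colors. Also $\sum\lambda_{xc}H_{xc}=-m\Delta$. Therefore
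\[
m\,\E\Delta\le\E\sum_{x,c}(\hat\lambda_{xc}-\lambda_{xc})H_{xc}.
\]
By \eqref{almost}, exchanging rows $x$ and $y$ changes both $G_{m+1}$ and $\bar G$ by $O(L|p_x-p_y|)$. So Lemma \ref{exchange} applies, for each $p$, with $\gamma=O(L/m)$. It gives
\[
m\,\E\Delta\le-\E\sum_{x,c}(u_{xc}-p_{xc}\bar u)\,G_{m+1}(N+e_{xc})+\E[\bar u\Delta]+T^C .
\]
By \eqref{ubar}, the middle term can be absorbed into the left side. The coefficients in the first term sum to zero, so we may subtract $R^\circ_{m+1}(p)$ from $G_{m+1}$. Lemma \ref{score} now yields
\begin{equation}\label{step}
m(R_m-R_{m+1})\prec1+\sqrt D\;\E|G_{m+1}-R_{m+1}^\circ| .
\end{equation}
The Bayes rule is at least as good as the rule in Lemma \ref{risk}(b). Averaging Lemma \ref{risk}(a) over the prior therefore shows that the last expectation is $\prec\eta$. Summing \eqref{step} over the sizes $m,\dots,m+n-1$ gives
\[
R_m-R_{m+n}\prec n/m+\eta\,n/n_* .
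\]
Lemma \ref{risk} also gives $R_m\le\E R_m^\circ+T^C\eta$ and $R_{m+n}\ge\E R_{m+n}^\circ-T^C\eta$. By its part (c), $R_m-R_{m+n}\prec n/m+\eta$. The two bounds prove the first assertion.

For a general decision problem, let $G_m(N)\in[0,1]$ be the loss of a Bayes action, chosen to depend only on the multiset of rows. The loss is still evaluated at the original paintbox. The derivation of \eqref{step} applies with $R^\circ_{m+1}$ replaced by zero, and does not use Lemma \ref{risk}. Each step thus gains $\prec\sqrt D/m=1/n_*$, while the total gain is at most one.
\end{proof}

\subsection{Paintbox as a random code}

The two terms in the upper bound are attained by different priors.

\begin{lemma}[Shared species]\label{ties}
For $k\ge2$ and $2\le n\le m$, some prior has $\Gamma(m,n)\gtrsim n/m$ for both losses.
\end{lemma}

\begin{proof}
Take the fixed paintbox with $p_{01}=1/2$ and $p_{x2}=1/(2m)$ for $1\le x\le m$. With probability
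\[
\tfrac12\bigl(1-\tfrac1{2m}\bigr)^m\Bigl(1-\bigl(1-\tfrac1{2m}\bigr)^{n-1}\Bigr)\asymp n/m,
\]
the species of the first test item is absent from the training data but shared with another test item. Its label is then certainly $2$. The marginal classifier gives label $2$ probability at most $1/2$ for any unseen species, and may be taken to predict $1$. Correcting it on this event proves the bound for the error rate. The gain $\Gamma_{\log}$ is the expected divergence between the two posteriors of $Y_1$, and this divergence is at least $\log2$ on the event.
\end{proof}

We use two standard facts about random codes. Let an input $\theta$ and an output $O$ have information density $\imath=\log\{\Pp(O\mid\theta)/\Pp(O)\}$. Draw a codebook of $M$ independent copies of $\theta$, and use a uniformly chosen codeword as input. Then, for every $t>0$, on average over the codebook:
\begin{itemize}
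\item the codeword can be recovered from $O$ with error probability at most $\Pp(\imath\le\log M+t)+e^{-t}$ \cite{Shannon};
\item the law of $O$ is within $\Pp(\imath>\log M-t)+e^{-t/2}$ of its original law in total variation \cite{Hayashi,Cuff}.
\end{itemize}

\begin{lemma}[Coded paintbox]\label{code}
For $k\ge2$, either loss, large $m$ and $2\le n\le m$, some prior has
\[
\Gamma(m,n)\ge T^{-4}\eta\min\{1,n/n_*\}.
\]
For $k\ge1$, large $m$ and $1\le n\le m$, we have $\mathfrak d(m,n)\ge T^{-4}\min\{1,n/n_*\}$.
\end{lemma}

\begin{proof}
\emph{The paintbox.} Let $\nu=k-1$ for the error rate and $\nu=k$ for the logarithmic loss. With a small constant $c_0>0$, put
\[
J=\Bigl\lfloor\frac DT\Bigr\rfloor,\quad J'=\Bigl\lfloor\frac{m^{\nu/(\nu+2)}}{T^2}\Bigr\rfloor,\quad
\delta^2=\frac{c_0J}m,\quad\delta'^2=\frac{c_0J'}m,\quad n_1=\Bigl\lceil\frac{Lm}{\sqrt J}\Bigr\rceil .
\]
Then $n_*\le n_1\le Tn_*$ and $\sqrt m\ll n_1\ll m$. Choose points $z_1,\dots,z_J$ in $[1,3/2]^k$ at mutual distances $\gtrsim J^{-1/k}$. Choose points $z'_1,\dots,z'_{J'}$ in $[3,4]^2\times[1,2]^{k-2}$ at mutual distances $\gtrsim J'^{-1/\nu}$. For the error rate, require the first two coordinates of each $z'_j$ to be equal.

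Let $\alpha$ be uniform on $[\frac14-\frac{4n_1}m,\frac14+\frac{4n_1}m]$, and let $\theta\in\{\pm1\}^{J+J'}$ be independent of $\alpha$. The paintbox has three parts. Key site $j\le J$ consists of two species with rows
\[
\frac{\alpha(1+\delta\theta_j)z_j}{3\sum_i|z_i|}\qquad\text{and}\qquad\frac{\alpha(2-\delta\theta_j)z_j}{3\sum_i|z_i|}.
\]
Target site $j\le J'$ is one species with row
\[
\frac{z_j'+\delta'\theta_{J+j}(e_1-e_2)}{4\sum_i|z'_i|}.
\]
One filler species has mass $3/4-\alpha$ and uniform labels. The masses of the sites do not depend on $\theta$. Neither does the law of the label given a key species. So an unlabeled key item is as informative about $\theta$ as a labeled one.

The training table identifies all species, outside an event of negligible probability. The filler is the most frequent one, and its count gives $\alpha$ to within $O(L/\sqrt m)$. Key species have counts of order $m/J$. Sampling noise, the unknown sign and the error in $\alpha$ move these by $O(L\sqrt{m/J})$, while their centers are separated by $\gtrsim(m/J)J^{-1/k}\ge\sqrt{Tm/J}$. The same argument applies to the target species, whose counts have the larger order $m/J'=o(m)$.

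\emph{The code.} First let $\theta$ be uniform. Observe $a$ key items and $b$ labeled target items, with species named and $a+b\le m$. Let $\imath$ be the information density and $I(a,b)$ its mean. The divergence between the laws of the data under the two values of any one sign is $O(c_0)$. For small $c_0$, Pinsker's inequality shows that any guess of that sign fails with probability at least $1/4$.

One more item increases $I$ by $O(\delta^2)$, also conditionally on the sites of all the items. If a key sign has posterior probability $s$, an item at its site carries information $\asymp\delta^2s(1-s)$. Hence $I(a+1,b)-I(a,b)\asymp\delta^2$.

Given the sites of the items, $\imath$ is a sum of $J+J'$ independent terms. Each is the logarithm of twice the posterior probability of the true sign, and has variance $O(1)$. Changing the site of one item changes the conditional mean by $O(\delta^2)$. By the Efron--Stein inequality,
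\[
\operatorname{Var}\imath=O(J+m\delta^4)=O(J).
\]
Put $a_0=\lfloor m/4\rfloor$. For $|b-a_0|\le\sqrt m$, the increments of $I$ give
\[
\pm\bigl(I(a_0\pm n_1,b)-I(a_0,a_0)\bigr)\gtrsim L\sqrt J .
\]

Now let $\theta$ be uniform on a random codebook of size $M=\lceil e^{I(a_0,a_0)}\rceil$, known to the classifier. Apply the two coding facts with $t=\sqrt J$, together with Chebyshev's inequality. With $a_0+n_1$ key items, $\theta$ is recovered with probability $1-o(1)$. With $a_0-n_1$ key items, append any one sign $\theta_j$ to the output. This adds to $\imath$ a nonnegative variable of mean at most $\log2$. The joint law of the data and $\theta_j$ is therefore within $o(1)$ of that for uniform $\theta$. So any guess of $\theta_j$ still fails with probability at least $1/4-o(1)$. These statements are averages over the codebook, and are uniform in $j$ and $b$.

Let $\mathsf r(a,b)$ be the Bayes risk for the label of a new target item, averaged over the codebook. It is nonincreasing in $a$. If the sign at the item's site has posterior probability $s$, the excess over the risk with known sign is $\asymp\delta'\min(s,1-s)$ for the error rate, and $\asymp\delta'^2s(1-s)$ for the logarithmic loss. In both cases,
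\begin{equation}\label{drop}
\mathsf r(a_0-n_1,b)-\mathsf r(a_0+n_1,b)\gtrsim\eta/T^2\qquad(|b-a_0|\le\sqrt m).
\end{equation}

\emph{The gain.} Since $\Gamma$ is nondecreasing in $n$, we may assume $n\le n_1$. Let $\mathsf A$ and $\mathsf B$ count the key and target items in the training data, and let $\mathsf A'$ count the key items among the other $n-1$ test items. Give the marginal classifier the names of the species, which can only help it. The simultaneous classifier recovers the names with negligible error, and its losses can be kept bounded. The two then have the same risk on key and filler items. Up to a negligible term, the gain averaged over codebooks is at least
\[
\tfrac14\,\E\bigl[\mathsf r(\mathsf A,\mathsf B)-\mathsf r(\mathsf A+\mathsf A',\mathsf B)\bigr].
\]
Put $n'=\lceil n/10\rceil$. Given $\alpha$ and the training data, $\mathsf A'\ge n'$ with probability bounded below. Also $|\mathsf B-a_0|\le\sqrt m$ with probability at least $1/2$. Given $\alpha$ and $\mathsf B=b$ in this range, $\mathsf A$ is binomial with parameters $m-b$ and $4\alpha/3$.

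As a function of the success probability, the binomial probability of $a$ is $1/(m-b+1)$ times a beta density with standard deviation $O(m^{-1/2})$. For $|a-a_0|\le2n_1$, the range of $4\alpha/3$ contains most of this density. Hence $\Pp(\mathsf A=a\mid\mathsf B=b)\gtrsim1/n_1$. By telescoping and monotonicity,
\[
\sum_{|a-a_0|\le2n_1}\bigl(\mathsf r(a,b)-\mathsf r(a+n',b)\bigr)\ge n'\bigl(\mathsf r(a_0-n_1,b)-\mathsf r(a_0+n_1,b)\bigr).
\]
With \eqref{drop}, the average gain is $\gtrsim T^{-2}\eta\,n/n_1$. Some codebook achieves the average, and it defines the required prior.

For $\mathfrak d$, give the mass of the target sites to the filler, take $b=0$ and $M=\lceil e^{I(a_0,0)}\rceil$, and let the decision be to guess $\theta_1$. If $\mathsf r$ denotes the probability of a wrong guess, the drop in \eqref{drop} is at least $1/4-o(1)$. The same averaging, with $\mathsf A'$ counted among the $n$ additional items, gives a gain $\gtrsim n/n_1$.
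\end{proof}

\subsection{The gap between simultaneous and marginal classifiers}

In the following statements, suprema are over all priors on marked paintboxes. The $o(1)$ terms tend to zero as $m\to\infty$, uniformly in $n$.

\begin{theorem}[Largest advantage of the simultaneous classifier]\label{main}
Fix $k\ge2$, and let $n_*=m^{(k+4)/(2k+4)}$. For $2\le n\le m$,
\begin{align*}
\sup\Gamma_{\err}(m,n)&=m^{o(1)}\Bigl(\frac nm+m^{-1/(k+1)}\min\Bigl\{1,\frac n{n_*}\Bigr\}\Bigr),\\
\sup\mathcal K(m,n)&=m^{o(1)}\,n\Bigl(\frac nm+m^{-2/(k+2)}\min\Bigl\{1,\frac n{n_*}\Bigr\}\Bigr).
\end{align*}
The second formula also holds for $n\sup\Gamma_{\log}(m,n)$.
\end{theorem}

\begin{proof}
Lemma \ref{upper} and \eqref{sandwich} give the upper bounds up to a factor $m^{C\varepsilon}$, with $C$ depending only on $k$. For the lower bounds, take the better of the priors in Lemmas \ref{ties} and \ref{code}, and use \eqref{sandwich} again. Since $\varepsilon>0$ is arbitrarily small, the result follows.
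\end{proof}

\begin{theorem}[Information in additional items]
Fix $k\ge1$. For $1\le n\le m$,
\[
\mathfrak d(m,n)=m^{o(1)}\min\bigl\{1,\;n\,m^{-(k+4)/(2k+4)}\bigr\}.
\]
In particular, the deficiency for unlabeled exchangeable partitions is $m^{o(1)}\min\{1,n/m^{5/6}\}$.
\end{theorem}

\begin{proof}
Combine the second assertions of Lemmas \ref{upper} and \ref{code}, and let $\varepsilon$ tend to zero.
\end{proof}

\begin{corollary}[Critical size of the test set]
Fix $k\ge2$ and $0<\beta\le1$. Let $n=\lfloor m^\beta\rfloor$ and
\[
\beta_k=\min\Bigl\{\frac12,\;\frac{k+8}{4k+8}\Bigr\}.
\]
Then $\sup\Gamma_{\err}\to0$ if and only if $\beta<1$. Further, $\sup\mathcal K\to0$ if $\beta<\beta_k$, and $\sup\mathcal K\to\infty$ if $\beta>\beta_k$. For $k\le4$, the supremum of the expected total variation distance between $\mathcal S$ and $\mathcal M$ tends to $0$ if $\beta<1/2$, and to $1$ if $\beta>1/2$.
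\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{main} and, at $\beta=1$, from Lemma \ref{ties}. The exponents of the two terms of $\sup\mathcal K$ increase with $\beta$, and vanish at $1/2$ and at $(k+8)/(4k+8)$. For $k\le4$ we have $\beta_k=1/2$, and Pinsker's inequality gives the convergence in total variation.

For $\beta>1/2$, use the paintbox of Lemma \ref{ties}. With probability tending to one, a fixed fraction of its $m$ species is unseen in training. The number $X$ of test items that share such a species with another test item then tends to infinity in probability, by the birthday problem. All of them have label $2$ under $\mathcal S$, while $\mathcal M$ gives this event probability at most $2^{-X}$.
\end{proof}

Note that for two classes the advantage in error rate is at most $m^{o(1)}n/m$, whatever the prior. For three classes a single further test item can already be worth $m^{-19/20+o(1)}$, and this exponent tends to $-1/2$ as $k$ grows. The priors attaining these rates depend on $m$. We have not determined the $m^{o(1)}$ factors, nor the critical exponent in total variation for $k\ge5$, which the proof above places between $\beta_k$ and $1/2$.

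\end{document}
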